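# The cost of random weight errors in volumetric cutting plane algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a convex set in $\mathbb R^n$ is given by a separation oracle, and we seek a point in it. Vaidya's volumetric algorithm uses $O(nL)$ oracle calls at precision $L$. Vaidya proposed to make it cheaper by querying a weighted analytic center with coarsely approximated weights. We study two random models of such approximation.

In the first, every weight receives a fresh independent relative error, uniform on $[-\eta,\eta]$, at each iteration. Among all algorithms that query such centers and list each plane at most once, the optimal number of calls is $\Theta((n+\eta^2n^2)L)$, for $\eta\le1/2$ and $L\ge\log n$. So for fixed $\eta$ the advantage over the ellipsoid algorithm is lost. With at most $(\eta n/40)^2$ inequalities, exponentially many calls are needed.

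In the second, the weights come from a truncated Gaussian sketch of dimension at most $c\sqrt n$. The volumetric algorithm with central cuts then needs $\exp(\Omega(\sqrt n))$ calls against an adaptive oracle. This holds for every fixed deletion threshold in $[0,1/3]$.

*Keywords:* Cutting planes; Volumetric center; Leverage scores; Sketching; Lower bounds

## 1. Introduction

Consider a convex set $S\subseteq\mathbb R^n$ that is accessible only through an oracle. On input $z$, the oracle either confirms that $z\in S$ or supplies a *cut*, that is, a half-space $\{x: a^Tx\ge a^Tz\}$ containing $S$. We assume that $S$ lies within distance $2^L$ of the origin and, unless empty, contains a ball of radius $2^{-L}$. The task is to find a point of $S$ or report that there is none.

The ellipsoid algorithm takes $O(n^2L)$ calls. Vaidya [1] reduced this to $O(nL)$ by maintaining a polytope with $O(n)$ planes and querying its volumetric center. That point is a weighted analytic center whose weights are the leverage scores of the planes, and computing the scores is the expensive step. In [1, Section 5] Vaidya suggested using weights that agree with the scores only up to constant factors. We determine what this costs when the errors are random and are drawn afresh at each iteration.

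For independent uniform errors of relative size $\eta$ we obtain matching bounds. The lower bound allows any nominal weights, any deletion rule and any relaxation of the cuts. If each plane may be listed at most $q$ times, the optimal number of calls is
$$\Theta\big((n+\eta^2n^2/q)L\big)\qquad(\eta\le1/2,\ L\ge\log n).$$
So without repeated planes, $O(nL)$ calls are possible exactly when $\eta=O(n^{-1/2})$.

The usual way to approximate leverage scores is a random sketch [2]. Dimension $k=O(\log n)$ gives constant relative accuracy for polynomially many planes, but the errors are correlated. We show that an adaptive oracle can exploit this. If $k\le c\sqrt n$, the sketched volumetric algorithm with central cuts takes $\exp(\Omega(\sqrt n))$ calls to hit a ball whose radius is half the inradius of the starting simplex. Lowering the deletion threshold, even to zero, does not help.

We turn to earlier work. Anstreicher [3] improved the constants of [1] and allowed central cuts. Lee, Sidford and Wong [4, Section 4.2] remarked, without proving a lower bound, that Vaidya's algorithm does not appear to tolerate multiplicative sketching errors. They sketched the *changes* in the scores instead. Jiang, Lee, Song and Wong [5] maintain the scores to within a small error in Euclidean norm, and Obozov and Gasnikov [6] maintain exact scores for reference slacks. None of these algorithms redraws errors of constant size at each step, and our results give a reason for that. The general lower bound is $\Omega(nL)$ calls for $L\ge\log n$; see [7], and [6, Theorem 2.4] for randomized algorithms. We know of no larger lower bound for either of our models.

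The results have a simple explanation. An error of size $\eta$ in each of $n$ directions moves the test point by about $\eta\sqrt n$ times the distance to the planes. A cut through the displaced point can then miss the inscribed ball entirely. Independent errors average out once there are about $\eta^2n^2$ planes at the current scale, and these planes must be collected again at every scale. A sketch gives nearly parallel planes nearly equal errors, so an oracle that returns clustered normals prevents the averaging.

Section 2 gives the models and theorems. Sections 3, 4 and 5 derive the theorems from lemmas, which are proved in Section 6.

## 2. An overview

Throughout, $n\ge3$, $L\ge1$, $|\cdot|$ is the Euclidean norm, $\|a\|_M=(a^TMa)^{1/2}$, and $\ln_+t=\max(0,\ln t)$. For a bounded full-dimensional polytope $P$ with slacks $s_i(x)=a_i^Tx-b_i$, put
$$H(x)=\sum_i\frac{a_ia_i^T}{s_i(x)^2},\qquad F(x)=\tfrac12\ln\det H(x),\qquad \sigma_i(x)=\frac{a_i^TH(x)^{-1}a_i}{s_i(x)^2}.$$
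The *scores* $\sigma_i(x)$ sum to $n$. The *volumetric center* $\omega$ minimizes $F$. With $Q=\sum_i\sigma_ia_ia_i^T/s_i^2$, Lemmas 1 and 3 of [1] state that
$$\nabla F=-\sum_i\sigma_ia_i/s_i,\qquad Q\preceq\nabla^2F\preceq5Q.\tag{2.1}$$
For positive weights $w$, the *weighted analytic center* $\pi(w)$ maximizes $\sum_iw_i\ln s_i(x)$. It is characterized by $\sum_iw_ia_i/s_i(x)=0$, so $\omega=\pi(\sigma(\omega))$.

### Independent errors

At each iteration a *perturbed algorithm* does the following.

1. It chooses a bounded system of inequalities, each implied by the box $[-2^L,2^L]^n$ and the cuts received so far. It also chooses positive nominal weights $w_i$. Both choices may depend on the whole past and use unlimited computation.
2. An error vector $\xi$ is drawn, and the oracle is called at $z=\pi(w')$, where $w_i'=(1+\xi_i)w_i$.

The algorithm has *multiplicity* $q$ if each system consists only of box inequalities and received cuts, possibly with relaxed offsets, each listed at most $q$ times.

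The errors are *$\eta$-spread* if $|\xi_i|\le1/2$ and, given the past and the choices in step 1, every orthogonal projection of $\xi$ onto an $n$-dimensional subspace has density at most $\eta^{-n}$. This forces $\eta\le1$. A vector with independent coordinates of density at most $1$ has $n$-dimensional marginals of density at most $2^{n/2}$ [8]. Hence independent uniform errors on $[-\eta,\eta]$, $\eta\le1/2$, are $\eta$-spread.

**Theorem 1.** *Let $S$ be the ball of radius $2^{-L}$ about the origin, and let the oracle return $a=-z$. Let $p_N$ be the probability that a perturbed algorithm with $\eta$-spread errors queries a point of $S$ within $N$ calls.*

*(a) If every system has at most $m$ inequalities, then $p_N\le\dfrac NL\Big(\dfrac{20\sqrt m}{\eta n}\Big)^n$.*

*(b) If the algorithm has multiplicity $q$ and $\eta^2n\ge3200q$, then $p_N\le\dfrac{1600\,qN}{\eta^2n^2L}$.*

This oracle is the one that arises in minimizing $|x|^2$.

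**Theorem 2.** *Let the errors be independent and uniform on $[-\eta,\eta]$, where $\eta\le1/2$, and let $L\ge\log n$.*

*(a) For every $q\ge1$, some perturbed algorithm of multiplicity $q$ solves the feasibility problem in $O((n+\eta^2n^2/q)L)$ expected calls.*

*(b) Some perturbed algorithm whose systems have $O(n+\eta^2n^2)$ inequalities solves it in $O(nL)$ expected calls.*

Theorem 1(b), Theorem 2(a) and the general $\Omega(nL)$ bound give the tight estimate in Section 1. Theorem 2(b) shows that the threshold $\eta^2n^2$ in Theorem 1(a) has the right order when $\eta\ge n^{-1/2}$. Theorem 2 counts oracle calls only.

### Sketched weights

The *sketched volumetric algorithm* has a threshold $\varepsilon\in[0,1/3]$ and a sketch dimension $k\ge1$. It starts from a simplex. We grant it the exact point $\omega$ for taking the sketch and for deciding on deletions.

*Case 1:* $\min_i\sigma_i(\omega)<\varepsilon$. Delete a plane of smallest score.

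*Case 2:* $\min_i\sigma_i(\omega)\ge\varepsilon$. Draw a fresh $n\times k$ standard Gaussian matrix $G$, and set
$$\hat a_i=\frac{H(\omega)^{-1/2}a_i}{|H(\omega)^{-1/2}a_i|},\qquad \chi_i=\frac{|G^T\hat a_i|^2}{k},\qquad w_i=\sigma_i(\omega)\,T(\chi_i),$$
where $T$ truncates to $[3/4,5/4]$. Call the oracle at $z=\pi(w)$ and add $a^Tx\ge\beta$ for some $\beta\le a^Tz$. The cut is *central* if $\beta=a^Tz$.

The numbers $\sigma_i(\omega)\chi_i$ are the Gaussian version of the estimates in [2], and $T$ only removes gross errors. If $k\ge C\ln(n+N)$ for a large constant $C$, then with probability at least $0.99$ no truncation occurs in $N$ calls.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Start the sketched volumetric algorithm from a regular simplex, and let $S$ be the concentric ball of half the inradius.*

*(a) Suppose that the cuts are central, $0\le\varepsilon\le1/3$ and $k\le c\sqrt n$. There is an oracle for $S$ such that, with probability at least $1-e^{-c\sqrt n}$, none of the first $e^{c\sqrt n}$ test points lies in $S$. Its answers depend only on the test points so far.*

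*(b) Suppose that $k\le c\varepsilon n$, with any choice of the offsets $\beta$. For the oracle $a=-z$, with probability at least $1-e^{-cn}$, none of the first $e^{cn}$ test points lies in $S$.*

Part (b) covers the constant threshold and shallow cuts of [1]. In the runs we construct, the slacks at $z$ and at $\omega$ agree up to constant factors. So $w_i/\sigma_i(\pi(w))$ stays between two positive constants, which is the condition proposed in [1].

The theorems do not cover errors that persist between iterations. Nor do we know whether Theorem 3(a) extends to all deletion and offset rules, or to $k\le cn$.

## 3. The lower bound for independent errors

The function $F$ bounds the density of a perturbed center, whatever the nominal weights are.

**Lemma 1.** *For any polytope, any nominal weights and any $\eta$-spread errors, the point $z=\pi(w')$ has a density bounded by $(3/(2\eta))^ne^{F(x)}$.*

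**Lemma 2.** *Suppose that $P$ contains the unit ball, and that its planes lie at distances $d_i$ from the origin, with $\sum_id_i^{-2}\le\Lambda$. Then*
$$\int_{|x|<1}\ln(1/|x|)\,e^{F(x)}\,dx\le(13\sqrt\Lambda/n)^n.$$

**Proof of Theorem 1.** Suppose that $P$ contains the ball of radius $R$ about the origin and that $R^2\sum_id_i^{-2}\le\Lambda$. After scaling, the lemmas give
$$\mathbb E\ln_+(R/|z|)\le\big(20\sqrt\Lambda/(\eta n)\big)^n.\tag{3.1}$$
Let $z_j$ be the $j$th test point and $R_0=2^L$. The $j$th cut contains the ball of radius $|z_j|$.

(a) Put $R_j=\min(R_{j-1},|z_j|)$. The $j$th system contains the ball of radius $R_{j-1}$. So (3.1) with $\Lambda=m$ bounds the conditional expectation of $\ln(R_{j-1}/R_j)$. These increments are nonnegative, and success requires their sum to reach $2L\ln2>L$. Markov's inequality gives (a).

(b) Put $\Lambda=(\eta n/40)^2$ and
$$R_j=(1+q/\Lambda)^{-1/2}\min(R_{j-1},|z_j|),\qquad U_j=q\Big(2n4^{-L}+\sum_{l\le j}|z_l|^{-2}\Big).$$
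By assumption $R_0^2U_0=2nq\le\Lambda$. By induction,
$$R_j^2U_j\le\frac{\Lambda+q}{1+q/\Lambda}=\Lambda.$$
The $j$th system has $\sum_id_i^{-2}\le U_{j-1}$. So by (3.1) the conditional expectation of $\ln(R_{j-1}/R_j)$ is at most $2^{-n}+q/(2\Lambda)$. This is at most $q/\Lambda$, because $2\Lambda\le n^2/800\le2^n$. Markov's inequality gives (b). $\square$

## 4. Algorithms that attain the bounds

Let $\psi(t)=t-\ln(1+t)$. For nominal weights $w$ with center $x=\pi(w)$, define the *gap*
$$\Gamma(y)=-\sum_iw_i\ln\frac{s_i(y)}{s_i(x)}=\sum_iw_i\,\psi\Big(\frac{s_i(y)}{s_i(x)}-1\Big).$$
The two expressions agree because $\sum_iw_ia_i/s_i(x)=0$.

**Lemma 3.** *For the errors of Theorem 2, $\mathbb E\,\Gamma(z)\le\eta^2n\max_iw_i$.*

We therefore want a center all of whose weights are small. We get one by replacing the constraints in the inscribed ellipsoid method [9] by penalties, and adding a regularizer as in [1, Section 5] and [4]. Normalize all normals to length one. Let
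$$\gamma=10^{-4}\min\{1,q/(\eta^2n)\},\qquad \lambda=10^{-3}/(n4^{L+1}).$$
For $x$ in the interior of the box and of all cuts, and for $M\succ0$, put
$$\Psi(x,M)=-\tfrac12\ln\det M+\tfrac\lambda2\operatorname{tr}M+\gamma\sum_{\rm cuts}\ln_+\frac{\|a_i\|_M}{s_i(x)}-\gamma\sum_{\rm box}\ln s_i(x).$$
Let $\rho$ be the minimum of $\Psi$, with $\rho=\infty$ if the domain is empty. Otherwise the sublevel sets are compact, so the minimum is attained at some $(x,M)$.

Write each penalty in epigraph form and apply the Karush–Kuhn–Tucker conditions. They give multipliers $w_i\in[0,\gamma]$ for the cuts such that
$$w_i\ln\frac{\|a_i\|_M}{s_i(x)}=\gamma\ln_+\frac{\|a_i\|_M}{s_i(x)},\qquad M^{-1}=\lambda I+\sum_{\rm cuts}w_i\frac{a_ia_i^T}{\|a_i\|_M^2}.\tag{4.1}$$
With $w_i=\gamma$ for the box planes, they also give $\sum_iw_ia_i/s_i(x)=0$.

At each iteration the algorithm lists every plane of positive weight $q$ times, with nominal weight $w_i/q$. The nominal center is then $x$. It queries the perturbed center $z$ and adds the returned cut to $\Psi$.

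**Convergence Lemma.** *Adding a cut never decreases $\rho$. If $\Gamma(z)\le10^{-3}$, then adding any cut through $z$ increases $\rho$ by at least $\gamma$.*

**Proof of Theorem 2.** (a) By Lemma 3, $\mathbb E\,\Gamma(z)\le\eta^2n\gamma/q\le10^{-4}$. So, given the past, each call succeeds or raises $\rho$ by $\gamma$ with probability at least $0.9$.

Initially $\rho\ge\frac n2\ln\lambda-2n\gamma(L+1)\ln2=-O(nL)$. If $S$ contains the ball of radius $2^{-L}$ about $x^*$, then always
$$\rho\le\Psi(x^*,4^{-L}I)\le nL.$$
We report that $S$ is empty once $\rho>nL$. The expected number of calls is $O(nL/\gamma)$.

(b) Let $\varepsilon_0=10^{-8}$ and $\alpha=10^{-4}\varepsilon_0/2$. We use two consequences of Theorems 2 and 3 and Lemma 10 of [1].

- Deleting a plane whose score at $\omega$ is smallest and is below $\varepsilon_0$ keeps $P$ bounded, and lowers $\min F$ by at most $5\varepsilon_0$.
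- Suppose that all scores at $\omega$ are at least $\varepsilon_0$ and $F(z)-F(\omega)\le\alpha^2\varepsilon_0$. Then adding $a^Tx\ge\beta$, where $\beta<a^Tz$ and $a^TH(z)^{-1}a/(a^Tz-\beta)^2=\sqrt\alpha/2$, raises $\min F$ by at least $\sqrt\alpha/5>10\varepsilon_0$.

Start from the box, and delete whenever the first statement applies. Otherwise there are at most $n/\varepsilon_0$ planes. List each of them $q=\lceil C(1+\eta^2n)\rceil$ times with weight $\sigma_i(\omega)/q$, and query. Add the cut if the second statement applies, and discard it if not.

Lemma 3 gives $\mathbb E\,\Gamma(z)\le1/C$. Since all scores are at least $\varepsilon_0$, a sufficiently small gap puts every ratio $s_i(z)/s_i(\omega)$ in $[0.9,1.1]$. Then $Q$ varies by a bounded factor between $\omega$ and $z$, and (2.1) gives $F(z)-F(\omega)=O(\Gamma(z))$. For large $C$, each call therefore succeeds or adds a cut with probability at least $1/2$.

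Deletions outnumber additions by less than $n$. Initially $\min F\ge-nL$. If $S$ is nonempty, then $\min F\le F(x^*)=O(nL)$ throughout, so we may stop after $O(nL)$ additions. $\square$

## 5. The lower bound for sketched weights

Let $d=n+1$, and identify $\mathbb R^n$ with $V=\{x\in\mathbb R^d:\sum_ix_i=0\}$. After scaling, the starting simplex is $\{1+x_i\ge0,\ 1\le i\le d\}$, and $S$ has radius $\frac12\sqrt{d/n}$. Normals are projected onto $V$ when forming $H$, $Q$ and $\hat a_j$.

We fix a small absolute constant $\theta$, then a small constant $c_0$, and put $\kappa=c_0n^{-1/4}$. Constants in $O(\cdot)$ depend only on $\theta$. The constant $c$ is chosen last. Since $k\ge1$, the hypotheses let us take $n$ as large as needed.

Call a system of $m\ge d$ planes *clustered* if its slacks are
$$s_j(x)=1+x_{i(j)}+u_j^Tx,\qquad u_j=v_j-v_{j-1},\qquad 1\le j\le m,$$
where $i(j)\in\{1,\dots,d\}$, $i(j)\equiv j\pmod d$, and the vectors $v_j\in V$ satisfy
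$$v_0=\dots=v_d=0,\qquad |v_j|\le\kappa,\qquad v_j\perp v_l\ \text{ for }0<|j-l|\le\theta n.$$
The starting simplex is clustered. Cluster $i$ consists of the planes with $i(j)=i$, and has $h$ or $h+1$ members, where $h=\lfloor m/d\rfloor$. Let $p_j$ be the reciprocal of the size of the cluster of $j$.

**Lemma 4.** *In a clustered system, $|\omega|\le1/20$. For $|x|\le1/10$,*
$$\tfrac h2I\preceq H(x)\preceq3hI,\qquad \sigma_j(x)=(1+O(\kappa))p_j,\qquad \nabla^2F(x)\succeq\tfrac12I.$$
*In particular all scores at $\omega$ are at least $1/(3h)$.*

**Lemma 5.** *Add a plane $1+a^Tx\ge0$ to a clustered system, with $|a|$ below a small absolute constant. At the new volumetric center, this plane has score at most $3|a|^2/h$, and all other planes have larger scores.*

**Lemma 6.** *There is an absolute constant $c_1>0$ for which the following hold.*

*(a) Consider a clustered system with $m\le e^{c_1\sqrt n}$ planes, and let $k\le c\sqrt n$. Let $\Pi$ be the orthogonal projection onto the subspace of $V$ orthogonal to the last $\lfloor\theta n\rfloor$ vectors $v_j$. With probability at least $1-e^{-c_1\sqrt n}$, the sketched test point satisfies*
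$$\tfrac12\le s_j(z)\le2\ \text{ for all }j,\qquad |v_m^Tz|\le1,\qquad |\Pi z|\ge3/\kappa.$$

*(b) For the starting simplex and any $k$, we have $|z|\ge c_1\sqrt{n/k}$ with probability at least $1-e^{-c_1n}$.*

**Proof of Theorem 3.** (a) Suppose the current system is clustered and $z$ satisfies the conclusions of Lemma 6(a). Then $z\notin S$. The oracle answers according to the value of $h$.

*Case A: $6\varepsilon h<1$.* Let $i=i(m+1)$. The oracle takes the shortest $v_{m+1}$ in the range of $\Pi$ such that
$$v_{m+1}^Tz=v_m^Tz-(1+z_i).$$
Since $1+z_i=s_i(z)$, the right side has absolute value at most $3$. Hence $|v_{m+1}|\le3/|\Pi z|\le\kappa$.

The oracle returns $a=e_i+v_{m+1}-v_m$. Then $a^Tz=-1$, so the central cut is $1+a^Tx\ge0$. It is valid for $S$ because $|a|\le1+2\kappa$. The new system is clustered, and its scores are at least $1/(6h)>\varepsilon$. So nothing is deleted.

*Case B: $6\varepsilon h\ge1$.* The oracle returns $-z$. The cut has the form $1+a^Tx\ge0$ with $|a|=1/|z|\le\kappa/3$. By Lemma 5 its score is the smallest, and is at most $\kappa^2/(3h)<\varepsilon$. It is deleted, and the previous clustered system is restored.

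No plane of the starting simplex is deleted, since $\varepsilon\le1/3$. So every call is made from a clustered system until the conclusions of Lemma 6(a) first fail. From then on the oracle may give any valid answers. A union bound over $e^{c\sqrt n}$ calls proves (a).

(b) Suppose $|z|\ge c_1\sqrt{n/k}$. For small $c$ we have $z\notin S$. Whatever the offset, the cut has the form $1+a^Tx\ge0$ with $|a|^2\le c\varepsilon/c_1^2$. By Lemma 5 it is deleted, and the simplex is restored. Lemma 6(b) and a union bound finish the proof. $\square$

## 6. Proofs of the lemmas

### 6.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The computation is of Kac–Rice type. Fix an interior point $x$, and write $\bar a_i=a_i/s_i(x)$. Let $D$ be the matrix with columns $w_i\bar a_i$, and let $K=\sum_iw_i\bar a_i\bar a_i^T$. By the spread condition, the vector
$$g=\sum_iw_i'\bar a_i=D\mathbf 1+D\xi$$
has density at most $\eta^{-n}\det(DD^T)^{-1/2}$.

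The equation defining $z$ gives
$$g=\sum_iw_i'\frac{a_ia_i^T}{s_i(x)s_i(z)}\,(z-x).$$
If $\|z-x\|_K\le t$, the matrix here lies between $0$ and $(3/2+o(1))K$ as $t\to0$, uniformly in $\xi$. Hence $\|g\|_{K^{-1}}\le(3/2+o(1))t$. Comparing the volumes of the two ellipsoids,
$$\limsup_{t\to0}\frac{\Pr(\|z-x\|_K\le t)}{\operatorname{vol}\{y:\|y-x\|_K\le t\}}\le\Big(\frac3{2\eta}\Big)^n\frac{\det K}{\det(DD^T)^{1/2}}.$$
We have $K=D\bar A$, where $\bar A$ has rows $\bar a_i^T$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$\det K\le\det(DD^T)^{1/2}\det(\bar A^T\bar A)^{1/2}=\det(DD^T)^{1/2}e^{F(x)}.$$
So the law of $z$ has a finite upper derivative at every interior point. It is therefore absolutely continuous, and Lebesgue's differentiation theorem gives the bound. $\square$

**Proof of Lemma 2.** Write the slacks as $1-a_i^Tx$, with $|a_i|=1/d_i\le1$. Let $x=ry$ with $|y|=1$, and let $\phi_i$ be the angle between $y$ and $a_i$. Put
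$$g(\phi)=\frac{\sin\phi}{1-r|\cos\phi|}.$$
Then $y^TH(x)y\le\Lambda/(1-r)^2$, and the trace of $H(x)$ on $y^\perp$ is at most $\sum_i|a_i|^2g(\phi_i)^2$. By the inequalities of Hadamard, of the arithmetic and geometric means, and of Jensen,
$$e^{F(x)}\le\frac{\sqrt\Lambda}{1-r}\Big(\frac{\sum_i|a_i|^2g(\phi_i)^2}{n-1}\Big)^{\frac{n-1}2}\le\frac{\Lambda^{n/2-1}\sum_i|a_i|^2g(\phi_i)^{n-1}}{(1-r)(n-1)^{(n-1)/2}}.$$

Let $A_n$ be the area of the unit sphere in $\mathbb R^{n-1}$. Since $g(\phi)\sin\phi\le2$,
$$\int_{|y|=1}g(\phi_i)^{n-1}dy=A_n\int_0^\pi g^{n-1}\sin^{n-2}\phi\,d\phi\le2^{n-2}A_n\int_0^\pi g\,d\phi=\frac{2^{n-1}A_n}{r}\ln\frac1{1-r}.$$
Since $r^{n-2}\ln(1/r)\le1-r$, the remaining radial integral satisfies
$$\int_0^1\frac{r^{n-2}\ln(1/r)}{1-r}\ln\frac1{1-r}\,dr\le1.$$
Finally $A_n\le(n-1)(2\pi e/(n-1))^{(n-1)/2}$. The integral in the lemma is thus at most
$$\Lambda^{n/2}(n-1)\Big(\frac{8.27}{n-1}\Big)^{n-1}\le\Big(\frac{13\sqrt\Lambda}{n}\Big)^n.\qquad\square$$

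### 6.2. Proofs of Lemma 3 and the Convergence Lemma

**Proof of Lemma 3.** Let $\ell_i=\ln(s_i(z)/s_i(x))$. The optimality of $z$ gives $\sum_iw_i'\ell_i\ge0$. Hence
$$\Gamma(z)\le\sum_iw_i\xi_i\ell_i.$$
Put $\bar a_i=a_i/s_i(z)$ and $\tau_i=w_i'\bar a_i^T(\sum_jw_j'\bar a_j\bar a_j^T)^{-1}\bar a_i$, so that $\sum_i\tau_i=n$. Differentiating $\sum_jw_j'\bar a_j=0$ gives
$$\frac{\partial\ell_i}{\partial\xi_i}=\frac{\tau_i}{1+\xi_i}\in[0,2\tau_i].$$
Integration by parts in $\xi_i$, as in Stein's method, yields
$$\mathbb E[\xi_i\ell_i]=\mathbb E\Big[\frac{\eta^2-\xi_i^2}2\,\frac{\partial\ell_i}{\partial\xi_i}\Big]\le\eta^2\,\mathbb E\tau_i.$$
Multiply by $w_i$ and sum. $\square$

**Proof of the Convergence Lemma.** The first statement holds because penalties are nonnegative.

For the second, let $a$ be the new normal and $(x',M')$ the new minimizer. Suppose the increase is less than $\gamma$. With $\Psi$ and $\rho$ referring to the old system, we then have
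$$\Psi(x',M')-\rho<\gamma,\qquad \|a\|_{M'}<e\,a^T(x'-z).\tag{6.1}$$

For the old cuts put $t_i=\max(s_i(x'),\|a_i\|_{M'})$, and let
$$B=\lambda I+\sum_{\rm cuts}w_ia_ia_i^T/t_i^2.$$
By the Cauchy–Binet formula, $y\mapsto\frac12\ln\det(\lambda I+\sum_{\rm cuts}w_ie^{2y_i}a_ia_i^T)$ is convex. By (4.1), its gradient at $y_i=-\ln\|a_i\|_M$ is $w$. Hence
$$\sum_{\rm cuts}w_i\ln\frac{t_i}{\|a_i\|_M}\ge-\tfrac12\ln\det(MB).$$
Taking traces in (4.1) and in the definition of $B$ gives
$$\lambda\operatorname{tr}M=n-\sum_{\rm cuts}w_i,\qquad \lambda\operatorname{tr}M'\ge\operatorname{tr}(M'B)-\sum_{\rm cuts}w_i.$$
The penalty of cut $i$ at $(x',M')$ is at least $w_i\ln(t_i/s_i(x'))$. Combining these facts with the first equation of (4.1),
$$\Psi(x',M')-\rho\ge\tfrac12\big[\operatorname{tr}(M'B)-n-\ln\det(M'B)\big]+\Gamma(x').$$
The bracket is the sum of $\psi(\mu-1)$ over the eigenvalues $\mu$ of $M'B$. So (6.1) implies
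$$M'\succeq\tfrac12B^{-1},\qquad \Gamma(x')\le10^{-4}.$$

We now bound $r=\|x'-z\|_B$. For a cut with $w_i>0$, let $\delta=s_i(z)/s_i(x)-1$ and $\delta'=s_i(x')/s_i(x)-1$. Then
$$\frac{(a_i^T(x'-z))^2}{t_i^2}\le\min\Big\{\frac{(\delta-\delta')^2}{(1+\delta')^2},\,2r^2\Big\}\le24(1+r^2)\big(\psi(\delta)+\psi(\delta')\big).$$
For the last step, use $\psi(t)\ge t^2/3$ if $|\delta|,|\delta'|\le1/2$, and $\psi(\delta)+\psi(\delta')\ge1/12$ otherwise.

Both $x'$ and $z$ lie in the box, so $\lambda|x'-z|^2\le10^{-3}$. Summing,
$$r^2\le10^{-3}+24(1+r^2)(10^{-3}+10^{-4}),$$
and so $r\le0.17$. Therefore $a^T(x'-z)\le\sqrt2\,r\|a\|_{M'}\le\|a\|_{M'}/4$, which contradicts (6.1). $\square$

### 6.3. Proofs of Lemmas 4 to 6

For $f\in\mathbb R^m$ write $\|f\|_*^2=\sum_jp_jf_j^2$. A vector in $\mathbb R^d$ will also be viewed as a vector in $\mathbb R^m$ that is constant on clusters; its two norms then agree. We first show that
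$$\|(u_j^Tx)_j\|_*=O(\kappa)|x|,\qquad \Big|\sum_jp_jf_ju_j\Big|=O(\kappa)\|f\|_*,\qquad \Big|\sum_jp_ju_j\Big|\le6\kappa.\tag{6.2}$$
The $v_j$ split into $O(h)$ orthogonal families, and $p_j\le1/h$. This gives the first bound, and the second is its adjoint. For the third, $p_j$ is constant on each of at most $2h+1$ intervals of indices, and on each interval the sum of the $u_j$ telescopes.

**Proof of Lemma 4.** Let $|x|\le1/10$. All slacks lie in $[0.89,1.11]$, so the bounds on $H=H(x)$ follow from (6.2). Let $\bar a_j$ be the $j$th normal divided by $s_j(x)$. Let $H_i$ be the part of $H$ contributed by cluster $i$, and let $\ell_i=\operatorname{tr}(H^{-1}H_i)$ be the total score of that cluster. We claim that
$$\ell_i=1+O(\kappa^2).\tag{6.3}$$

Within the cluster, each $\bar a_j$ is within $O(\kappa)$ of the cluster mean $b$, and
$$H_i=p_i^{-1}bb^T+\sum_{j:\,i(j)=i}(\bar a_j-b)(\bar a_j-b)^T.$$
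The first term has rank one and is dominated by $H$, so it contributes at most $1$ to $\ell_i$. The second contributes $O(\kappa^2)$.

For the lower bound take $y=e_i-\mathbf 1/d\in V$. By (6.2),
$$y^T(H-H_i)y=O(m/d^2+h\kappa^2)=O(h\kappa^2).$$
Hence $\ell_i\ge y^TH_iy/y^THy\ge1-O(\kappa^2)$. This proves (6.3).

Within a cluster, the numbers $\sqrt{\sigma_j}=\|\bar a_j\|_{H^{-1}}$ differ by $O(\kappa/\sqrt h)$. With (6.3) this gives $\sigma_j=(1+O(\kappa))p_j$. Then (6.2) and (2.1) give $\nabla^2F\succeq Q\succeq I/2$.

Finally, $-\nabla F(0)$ is the projection onto $V$ of
$$(\ell-\mathbf 1)+\sum_jp_ju_j+\sum_j(\sigma_j(0)-p_j)u_j,$$
with $\ell$ evaluated at $0$. By (6.2) and (6.3) its norm is $O(\kappa^2\sqrt n)=O(c_0^2)$. Since $F$ is convex, and strongly convex on $|x|\le1/10$, we get $|\omega|\le2|\nabla F(0)|\le1/20$. $\square$

**Proof of Lemma 5.** The new barrier is
$$\tilde F(x)=F(x)+\tfrac12\ln\Big(1+\frac{a^TH(x)^{-1}a}{(1+a^Tx)^2}\Big).$$
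Its minimizer satisfies $F(\tilde\omega)\le\tilde F(\omega)\le F(\omega)+O(|a|^2)$. By Lemma 4, $|\tilde\omega|\le1/10$. At $\tilde\omega$ the fraction above is at most $3|a|^2/h$, and it bounds the score of the new plane. The other scores are at least $\sigma_j(\tilde\omega)/(1+3|a|^2)\ge1/(3h)$. $\square$

**Proof of Lemma 6.** Let $\zeta_i=T(\chi_i)$ for $1\le i\le d$. These are the error factors of the starting planes. We shall show that $\mathbf 1+z$ is close to a multiple of $\zeta$. We use the standard facts that a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

*Step 1: the vector $\zeta$.* Lemma 4 gives $\sum_{i\le d}\hat a_i\hat a_i^T\preceq8I$, and $t\mapsto T(t^2)$ is $3$-Lipschitz. So $G\mapsto\zeta$ is $(9/\sqrt k)$-Lipschitz for the Frobenius norm, and the covariance of $\zeta$ is at most $(81/k)I$.

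Each $k\chi_i$ is chi-square with $k$ degrees of freedom. So the $\zeta_i$ have a common mean, and their variance is at least $c_2/k$ for an absolute $c_2>0$. (The variance is positive for each $k$, and the central limit theorem handles large $k$.) Choose $\theta=c_2/200$. Then
$$\mathbb E|\Pi\zeta|^2\ge\frac{c_2d-81(\theta n+1)}k\ge\frac{c_2n}{2k},\qquad \mathbb E\,v_j^T\zeta=0.$$
Consider the events
$$|\Pi\zeta|\ge\tfrac12\sqrt{c_2n/k},\qquad \|G\|_F^2\le2nk,\qquad |v_j^T\zeta|\le c_0\ \text{ for all }j\le m.\tag{6.4}$$
The first two fail with probability $e^{-\Omega(n)}$. The third fails with probability at most $2m\,e^{-k\sqrt n/162}$.

For the starting simplex, $\mathbf 1+z$ equals $\zeta$ divided by the average of its entries. So the first event proves (b). For (a), assume (6.4) from now on.

*Step 2: the weights are nearly constant on clusters.* For $i=i(j)$, the $H(\omega)^{-1}$-norms of the normals of planes $j$ and $i$ have ratio $1+O(\kappa)$. Hence
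$$|G^T(\hat a_j-\hat a_i)|\le O(\kappa)|G^T\hat a_i|+O(\sqrt h)\,|G^TH(\omega)^{-1/2}u_j|.$$
Apply (6.2) to each column of $H(\omega)^{-1/2}G$. The $\|\cdot\|_*$-norm of the left side is then $O(\kappa)\|G\|_F$. With Lemma 4 and (6.4), and writing $w/p$ for the vector $(w_j/p_j)_j$, we obtain
$$\|w/p-\zeta\|_*=O(\kappa\sqrt n),\qquad 0.7\le w_j/p_j\le1.3.\tag{6.5}$$

*Step 3: the center.* Assume for the moment that all slacks at $z$ lie in $[1/4,3]$. The starting planes then give $|z|=O(\sqrt n)$. Put
$$y_j=\frac{w_j}{s_j(z)},\qquad Y_i=\sum_{j:\,i(j)=i}y_j,\qquad f=\sum_jy_ju_j\in V.$$
The center equation on $V$ says that $Y+f=\nu\mathbf 1$ for some scalar $\nu$. Taking inner products with $\mathbf 1$ and with $z$ gives $\nu d=\sum_jy_j=\sum_jw_j$. So $0.7\le\nu\le1.3$.

Let $Z_i=\zeta_i/(1+z_i)$. By (6.2) and (6.5),
$$\|y/p-Z\|_*=O(\kappa\sqrt n).$$
The vector $Y$ is the orthogonal projection of $y/p$ onto the vectors that are constant on clusters. Hence $\|y/p-Y\|_*=O(\kappa\sqrt n)$, and
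$$\|y/p-\nu\mathbf 1\|_*\le O(\kappa\sqrt n)+|f|.$$
On the other hand, by (6.2),
$$|f|\le6\kappa\nu+O(\kappa)\|y/p-\nu\mathbf 1\|_*.$$
Together these give $|f|=O(\kappa^2\sqrt n)=O(c_0^2)$ and $|Z-\nu\mathbf 1|=O(\kappa\sqrt n)$. Therefore
$$|\mathbf 1+z-\zeta/\nu|=O(\kappa\sqrt n).\tag{6.6}$$

By (6.4) and (6.6), $|v_j^Tz|=O(c_0)$ for every $j$. So the slacks in one cluster differ by $O(c_0)$. Their harmonic mean with weights $w_j$ is
$$\frac1{Y_i}\sum_{j:\,i(j)=i}w_j,$$
which lies within $O(c_0^2)$ of $[0.7/1.3,\,1.3/0.7]$. For small $c_0$, all slacks at $z$ therefore lie in $[1/2,2]$.

*Step 4: removing the assumption.* For $0\le t\le1$, replace $w$ by $(1-t)\sigma(\omega)+tw$ and $\zeta$ by $(1-t)\mathbf 1+t\zeta$. Both (6.5) and the third event in (6.4) remain true, and Step 3 used nothing else about the sketch.

The center depends continuously on $t$. At $t=0$ it is $\omega$, whose slacks lie in $[1/2,2]$. By Step 3, slacks that lie in $[1/4,3]$ must lie in $[1/2,2]$. So they stay in $[1/2,2]$ up to $t=1$.

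Thus the conclusions of Step 3 hold for the sketched test point, and $|v_m^Tz|\le1$. Finally, (6.4) and (6.6) give
$$|\Pi z|\ge\frac{\sqrt{c_2n/k}}{2.6}-O(c_0n^{1/4})\ge\frac{3n^{1/4}}{c_0}=\frac3\kappa$$
when $k\le c\sqrt n$ and $c$ is small enough. $\square$
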